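\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\xtil}{\tilde{x}}
\newcommand{\btil}{\tilde{b}}
\newcommand{\Econf}{\mathcal{E}_{\mathrm{conf}}}
\newcommand{\Octil}{\tilde{\mathcal{O}}}

\title{A Short Proof of the Directional Optimism Bound\\ for Safe Linear Bandits}
\author{Claude}
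\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the safe linear bandit problem, a learner maximizes an unknown linear reward and may never break an unknown linear constraint.
Hutchinson, Turan and Alizadeh proved that $\Octil(d\sqrt{T})$ regret is attained by ROFUL, an algorithm that picks an optimistic action and shrinks it until it is certified to be safe.
Their analysis, like later ones, splits the regret in two and estimates how much the action is shrunk.
We give a proof that does neither.
It rests on one inequality between optimistic reward and optimistic cost, which is homogeneous and is therefore unaffected by shrinking.
The argument takes a few lines, improves the constant, and also covers well-separated instances and convex constraints.
We also show that the original confidence radius must be enlarged when $d=1$, where the theorem as printed is false.
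\end{abstract}

\section{Introduction}

In a stochastic linear bandit \citep{dani,aps}, a learner repeatedly picks a vector and observes a noisy linear reward.
The safe version of the problem \citep{amani,moradipari,pacchiano21} adds an unknown linear cost $a^\top x$, which must not exceed a known limit $b$ in any round.
The usual optimistic analysis then breaks down, because the learner may be unable to certify that the best action is safe.

\citet{hta} address this with the algorithm ROFUL.
It computes an action $\xtil_t$ that is optimistic about both reward and cost, and plays a safe multiple $x_t=\gamma_t\xtil_t$.
Their main theorem says that ROFUL is safe and has $\Octil(d\sqrt T)$ regret in dimension $d$ over $T$ rounds.
Most of the proof is spent on the factor $\gamma_t$, which is shown to be both bounded away from zero and close to one.

We show that no estimate of $\gamma_t$ is needed.
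The optimistic action promises enough reward \emph{per unit of cost}, and every multiple of it promises the same.
If the action is shrunk at all, then its pessimistic cost uses up the whole limit $b$.
These two observations give the regret bound at once.

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
Analysis & Algorithm & Splits & Estimates a & Uses the\\
 & & the regret & scaling factor & floor $\gamma_t\ge\nu$\\
\midrule
\citet{hta} & ROFUL & yes & yes & yes\\
\citet{hta} & GenOP & no & yes & no\\
\citet{colts} & S-COLTS & yes & yes & no\\
This paper & ROFUL & no & no & no\\
\bottomrule
\end{tabular}
\caption{Steps used in regret analyses for safe linear bandits, in addition to the standard confidence sets and elliptic potential. Section~\ref{sec:comp} gives details.}
\label{tbl:comp}
\end{table}

\paragraph{Contributions}
Table~\ref{tbl:comp} compares our proof with earlier ones. The results are as follows.
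\begin{itemize}
\item We prove Theorem~1 of \citet{hta} for the same algorithm, under the same assumptions and with a constant that is never larger. In dimension one the statement needs a correction, which we supply. (Section~\ref{sec:gen}, with the proof in Appendix~\ref{apx:main})
\item We deduce their bound on the number of wrong directions with no additional lemma. (Section~\ref{sec:dep})
\item We show that the same proof handles linked convex constraints. (Section~\ref{sec:conv})
\end{itemize}

\paragraph{Related Work}
One line of work chooses actions from a certified set and compensates with an enlarged confidence set for the reward \citep{moradipari,pacchiano21,pacchiano25}.
\citet{hta} call the upper confidence bound version of this method GenOP.
Its analysis estimates how far the optimal action must be shrunk to become certified.
Optimism with an enlarged bonus, which is the form that our key lemma takes, is an idea from these works.

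A second line starts from an action that is optimistic about the constraint.
\citet{doss} play this action and tolerate some violation, whereas \citet{hta} shrink it first.
Shrinking has since been used in online convex optimization \citep{hca}, general online learning \citep{sy}, Thompson sampling \citep{colts} and quantum bandits \citep{zwl}.
The closest later analysis that we know is that of \citet{colts}.
Their bound, like that of \citet{pacchiano25}, already depends on the ratio between the reward gap and the safety margin of a known safe action, as ours does.
Lastly, comparing actions by reward per unit of cost is a familiar idea in bandits with knapsacks \citep{bwk}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation}
We write $[T]=\{1,\dots,T\}$, $\|x\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^\top Mx}$.
The symbol $\Octil$ hides logarithmic factors.
A function $f$ is \emph{homogeneous} if $f(\alpha x)=\alpha f(x)$ for all $\alpha\ge0$.

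\paragraph{Problem Setup}
The setting is that of \citet{hta}.
A closed set $\Xc\subseteq\Rb^d$ and a limit $b>0$ are known, while $\theta,a\in\Rb^d$ are not.
In round $t\in[T]$ the learner plays $x_t\in\Xc$ and sees $y_t=\theta^\top x_t+\epsilon_t$ and $z_t=a^\top x_t+\eta_t$.
The safe actions form the set $\Yc=\{x\in\Xc:a^\top x\le b\}$.
With $x_*\in\argmax_{x\in\Yc}\theta^\top x$, the regret is
\[
R_T=\sum_{t=1}^T\theta^\top(x_*-x_t).
\]

\begin{assumption}\label{ass:set}
Every $x\in\Xc$ satisfies $\|x\|\le1$ and $\alpha x\in\Xc$ for all $\alpha\in[0,1]$. Moreover, $\theta^\top x_*>0$.
\end{assumption}

\begin{assumption}\label{ass:par}
There are known positive bounds $S_a\ge\|a\|$ and $S_\theta\ge\|\theta\|$, and $\nu:=b/S_a\le1$. We put $S=\max(S_a,S_\theta)$.
\end{assumption}

\begin{assumption}\label{ass:noise}
With $\Fc_t=\sigma(x_1,\epsilon_1,\dots,\epsilon_{t-1},x_t)$ and a known $\rho>0$, we have $\Eb[e^{s\epsilon_t}\mid\Fc_t]\le e^{s^2\rho^2/2}$ for all $s\in\Rb$ and $t\in[T]$. The sequence $(\eta_t)$ satisfies the analogous condition.
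\end{assumption}

\paragraph{Technical Approach}
We convert cost into reward at the rate
\[
c:=\frac{\theta^\top x_*}{b}>0,
\]
so that the limit $b$ is worth exactly the optimal reward.
This rate appears only in the analysis.
The optimistic action has optimistic reward at least $cb$ and optimistic cost at most $b$, so it satisfies
\[
\text{optimistic reward}\ \ge\ c\cdot\text{optimistic cost}.
\]
Both sides are homogeneous, and hence the played action satisfies this inequality too.
If it was shrunk, its pessimistic cost is at least $b$, so the right side is within $2c$ confidence widths of the optimal reward.
If it was not shrunk, ordinary optimism applies.

\section{Restrained Optimism Algorithm}

We recall ROFUL, state its guarantees in Sections~\ref{sec:gen} and~\ref{sec:dep}, and compare the available proofs in Section~\ref{sec:comp}.

\paragraph{Optimistic Direction Selection}
Fix $\lambda\ge1$ and $\delta\in(0,1)$.
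Let $V_t=\lambda I+\sum_{k<t}x_kx_k^\top$, $\hat\theta_t=V_t^{-1}\sum_{k<t}x_ky_k$ and $\hat a_t=V_t^{-1}\sum_{k<t}x_kz_k$.
The confidence width is $w_t(x)=\beta_t\|x\|_{V_t^{-1}}$, where
\begin{equation}\label{eqn:beta}
\beta_t=\rho\sqrt{\max(d,2)\log\frac{1+(t-1)/\lambda}{\delta/2}}+\sqrt\lambda S.
\end{equation}
The optimistic reward, optimistic cost and pessimistic cost are the homogeneous functions
\[
U_t(x)=\hat\theta_t^\top x+w_t(x),\qquad
L_t(x)=\hat a_t^\top x-w_t(x),\qquad
P_t(x)=\hat a_t^\top x+w_t(x).
\]
Algorithm~\ref{alg:roful} is ROFUL in this notation.

\begin{algorithm}[t]
\caption{ROFUL \citep{hta}}
\label{alg:roful}
\DontPrintSemicolon
\For{$t=1$ \KwTo $T$}{
Let $\Yc_t^o=\{x\in\Xc:L_t(x)\le b\}$ and $\Yc_t^p=\{x\in\Xc:P_t(x)\le b\}$.\;
Choose $\xtil_t\in\argmax_{x\in\Yc_t^o}U_t(x)$.\;
Let $\mu_t=\max\{\mu\in[0,1]:\mu\xtil_t\in\Yc_t^p\}$.\;
Let $\btil_t=\min(\nu/\|\xtil_t\|,1)$, read as $1$ if $\xtil_t=0$.\;
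Play $x_t=\gamma_t\xtil_t$, where $\gamma_t=\max(\btil_t,\mu_t)$.\;
}
\end{algorithm}

\paragraph{Confidence Sets for Unknown Parameters}
Like the earlier analyses, we use two facts about least squares from \citet[Theorem~2 and Lemma~11]{aps}.
They hold for any algorithm under Assumptions~\ref{ass:set}--\ref{ass:noise} and do not involve safety.
Their standard proofs are recalled in Appendix~\ref{apx:standard}.

\begin{Fact}\label{fact:conf}
Let $\Econf$ be the event that $|(\hat\theta_t-\theta)^\top x|\le w_t(x)$ and $|(\hat a_t-a)^\top x|\le w_t(x)$ for all $x\in\Rb^d$ and $t\in[T]$. Then $\Pb(\Econf)\ge1-\delta$.
\end{Fact}

\begin{Fact}\label{fact:pot}
$\sum_{t=1}^T\|x_t\|_{V_t^{-1}}^2\le2d\log\left(1+\frac{T}{\lambda d}\right)$.
\end{Fact}

\subsection{General Analysis}
\label{sec:gen}

The following theorem is proved in Appendix~\ref{apx:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:set}--\ref{ass:noise}, on $\Econf$, and hence with probability at least $1-\delta$, ROFUL satisfies $a^\top x_t\le b$ for all $t\in[T]$ and
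\[
R_T\le2\,\frac{\theta^\top x_*+b}{b}\,\beta_T\sqrt{2dT\log\left(1+\frac{T}{\lambda d}\right)}.
\]
\end{theorem}

Theorem~1 of \citet{hta} has $\|\theta\|+S_a$ in place of $\theta^\top x_*+b$.
It follows from the above because $\theta^\top x_*\le\|\theta\|$ and $b\le S_a$.

\begin{remark}\label{rem:d1}
For $d\ge2$, the radius \eqref{eqn:beta} is exactly that of \citet{hta}.
They write $d$ in place of $\max(d,2)$, and for $d=1$ this makes their theorem false (Appendix~\ref{apx:d1}).
Only the probability of $\Econf$ is affected.
Our proof gives both conclusions on $\Econf$ for any positive nondecreasing radii, including theirs.
With their radius and $d=1$, the conclusions hold with probability at least $1-\sqrt{2\delta}$.
\end{remark}

\subsection{Problem-dependent Analysis}
\label{sec:dep}

Say that an action has the \emph{wrong direction} if it is not a positive multiple of $x_*$.
Let $B_T$ count the rounds in which $x_t$ has the wrong direction.
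Let $\Delta$ be the infimum of $\theta^\top(x_*-x)$ over all $x\in\Yc$ with the wrong direction.

\begin{corollary}\label{cor:dep}
Under Assumptions~\ref{ass:set}--\ref{ass:noise}, if $\Delta>0$, then with probability at least $1-\delta$,
\[
B_T\le\frac{8(1+c)^2\beta_T^2d}{\Delta^2}\log\left(1+\frac{T}{\lambda d}\right).
\]
\end{corollary}

Since $1+c\le2S/b$, this recovers the bound in Theorem~2 of \citet{hta}.
The proof is in Appendix~\ref{apx:cor}.

\subsection{Comparison with Existing Analyses}
\label{sec:comp}

\citet{hta} first prove the two estimates
\begin{equation}\label{eqn:old}
\gamma_t\ge1-\frac{2w_t(x_t)}{b}\qquad\text{and}\qquad\gamma_t\ge\nu.
\end{equation}
For the first, they construct the scaling $b/(b+2w_t(\xtil_t))$, check that it is certified, and rearrange to move the width from $\xtil_t$ to $x_t$.
They then split the regret of a round into $\theta^\top(x_*-\xtil_t)$ and $\theta^\top(\xtil_t-x_t)$, and bound each part in a further lemma.

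The analysis of \citet[Section~4.1]{colts} concerns a randomized algorithm and a general safe action.
Specialized to ROFUL, it uses the better split
\[
\theta^\top(x_*-x_t)=\gamma_t\,\theta^\top(x_*-\xtil_t)+(1-\gamma_t)\,\theta^\top x_*.
\]
Combining this with the first estimate in \eqref{eqn:old} is the shortest proof that we can assemble from earlier work, and it would also give our constant.
It still has to prove that estimate and then bound two terms.

Our proof has no split and uses neither estimate in \eqref{eqn:old}.
All it needs from the choice of $\xtil_t\in\Xc$ is that $U_t(\xtil_t)\ge c\max(b,L_t(\xtil_t))$, and this does not imply the first estimate.
For example, suppose that the parameters are known exactly, so $w_t=0$, and that $a^\top x_*=b$ and $2x_*\in\Xc$.
The choice $\xtil_t=2x_*$ meets our condition and has $\gamma_t=1/2$, whereas \eqref{eqn:old} would require $\gamma_t\ge1$.

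The constant also simplifies the comparison between algorithms.
\citet{hta} bound the regret of GenOP by the expression in Theorem~\ref{thm:main} with $S_\theta$ in place of $\theta^\top x_*$.
Their bound for ROFUL is the smaller of the two only when $S_\theta-\|\theta\|>S_a-b$.
The bound in Theorem~\ref{thm:main} never exceeds that GenOP bound.

\section{Extension to Linked Convex Constraints}
\label{sec:conv}

\paragraph{Problem Description}
\citet{hta} also consider the constraint $Ax_t\in\Gc$, so that $\Yc=\{x\in\Xc:Ax\in\Gc\}$.
Here $A\in\Rb^{n\times d}$ is unknown, with rows of norm at most $S_a$.
The known convex set $\Gc$, which we take to be closed, contains the Euclidean ball of radius $r>0$ about the origin.
The feedback is $z_t=Ax_t+\eta_t$.
We keep Assumption~\ref{ass:set} and the bound $\|\theta\|\le S_\theta$, and impose Assumption~\ref{ass:noise} on $\epsilon_t$ and on each coordinate of $\eta_t$.

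ROFUL now uses $\nu=r/(\sqrt nS_a)$, and $\delta/(n+1)$ in place of $\delta/2$ in \eqref{eqn:beta}.
It estimates $A$ row by row and forms the box $\Hc_t(x)=\hat A_tx+w_t(x)[-1,1]^n$.
An action $x\in\Xc$ lies in $\Yc_t^o$ if this box meets $\Gc$, and in $\Yc_t^p$ if the box is contained in $\Gc$.

\begin{corollary}\label{cor:conv}
In this setting, with probability at least $1-\delta$, ROFUL satisfies $Ax_t\in\Gc$ for all $t\in[T]$ and
\[
R_T\le2\left(1+\frac{\sqrt n\,\theta^\top x_*}{r}\right)\beta_T\sqrt{2dT\log\left(1+\frac{T}{\lambda d}\right)}.
\]
\end{corollary}

\paragraph{Analysis Techniques}
The original analysis of this setting needs a new geometric estimate of $\gamma_t$.
Our key lemma uses homogeneity of the cost but not linearity.
It therefore applies as soon as cost is measured by the gauge of $\Gc$, as shown in Appendix~\ref{apx:cor}.

\section{Conclusion}

The regret bound for ROFUL follows from an inequality that depends only on the direction played, together with the fact that a shrunk action exhausts the pessimistic limit.
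The argument uses that actions are shrunk toward the origin, where the confidence width vanishes.
It would be interesting to find an equally short argument for shrinking toward a safe action whose cost must itself be learned.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

Recall that $cb=\theta^\top x_*$. The key lemma says that the played action is itself optimistic, once its bonus is enlarged.

\begin{lemma}\label{lem:key}
On $\Econf$, every round satisfies $\theta^\top x_*\le U_t(x_t)+c\,\big(P_t(x_t)-L_t(x_t)\big)$.
\end{lemma}

\begin{proof}
Since $L_t(x_*)\le a^\top x_*\le b$, the set $\Yc_t^o$ contains $x_*$. Hence
\begin{equation}\label{eqn:opt}
U_t(\xtil_t)\ \ge\ U_t(x_*)\ \ge\ \theta^\top x_*\ =\ cb\ \ge\ cL_t(\xtil_t).
\end{equation}
If $\gamma_t=1$, then $x_t=\xtil_t$ and the claim follows from $P_t\ge L_t$.

If $\gamma_t<1$, then $P_t(x_t)\ge b$.
Otherwise $\mu\xtil_t$ would lie in $\Yc_t^p$ for some $\mu\in(\gamma_t,1]$, contradicting $\mu_t\le\gamma_t$.
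By homogeneity, the two ends of \eqref{eqn:opt} give $U_t(x_t)\ge cL_t(x_t)$. Therefore
\[
\theta^\top x_*=cb\ \le\ cP_t(x_t)\ \le\ cP_t(x_t)+U_t(x_t)-cL_t(x_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Econf$ occurs.

\textbf{Regret guarantee:}
We have $U_t(x_t)\le\theta^\top x_t+2w_t(x_t)$ and $P_t-L_t=2w_t$.
Lemma~\ref{lem:key} and $\beta_t\le\beta_T$ thus give
\begin{equation}\label{eqn:round}
\theta^\top(x_*-x_t)\le2(1+c)\,\beta_T\|x_t\|_{V_t^{-1}}.
\end{equation}
By Cauchy--Schwarz and Fact~\ref{fact:pot}, $\sum_{t}\|x_t\|_{V_t^{-1}}\le\sqrt{2dT\log(1+T/(\lambda d))}$.
Summing \eqref{eqn:round} proves the bound.

\textbf{Safety guarantee:}
If $\gamma_t=\mu_t$, then $a^\top x_t\le P_t(x_t)\le b$.
If $\gamma_t=\btil_t$, then $\|x_t\|\le\nu$ and so $a^\top x_t\le S_a\nu=b$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:dep} and~\ref{cor:conv}}
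\label{apx:cor}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
On $\Econf$ every $x_t$ lies in $\Yc$.
The left side of \eqref{eqn:round} is therefore at least $\Delta$ in each of the $B_T$ rounds with the wrong direction.
Square \eqref{eqn:round}, sum over these rounds and apply Fact~\ref{fact:pot}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Let $g(z)=\inf\{s>0:z\in s\Gc\}$ be the gauge of $\Gc$, so that $\Gc=\{g\le1\}$.
It is homogeneous, subadditive and at most $\|z\|/r$, and hence $(1/r)$-Lipschitz.
Redefine $L_t(x)$ and $P_t(x)$ as the minimum and maximum of $g$ on $\Hc_t(x)$.
These functions are homogeneous, and they describe $\Yc_t^o$ and $\Yc_t^p$ as in Algorithm~\ref{alg:roful} with $b=1$.
The box has diameter $2\sqrt n\,w_t(x)$, so $0\le P_t-L_t\le2\sqrt n\,w_t/r$.

Apply \eqref{eqn:single} below to $\theta$ and to each row of $A$, with $p=\delta/(n+1)$.
With probability at least $1-\delta$, we get $|(\hat\theta_t-\theta)^\top x|\le w_t(x)$ and $Ax\in\Hc_t(x)$ for all $x$ and $t$.
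In particular, $L_t(x)\le g(Ax)\le P_t(x)$.
The proof of Lemma~\ref{lem:key} now applies with $g(Ax_*)$ in place of $a^\top x_*$ and with $b=1$. It gives
\[
\theta^\top(x_*-x_t)\le2\left(1+\sqrt n\,\theta^\top x_*/r\right)w_t(x_t),
\]
which we sum as before.
For safety, either $x_t\in\Yc_t^p$ and $Ax_t\in\Hc_t(x_t)\subseteq\Gc$, or $\|x_t\|\le\nu$ and $\|Ax_t\|\le\sqrt nS_a\nu=r$.
\end{proof}

\section{Details on the confidence sets}

\subsection{Proofs of the standard facts}
\label{apx:standard}

These arguments are those of \citet{aps}. We include them so that the radius can be checked.

\begin{proof}[Proof of Fact~\ref{fact:pot}]
Let $D_t=\det(V_t/\lambda)$.
The rank-one determinant formula and the AM--GM inequality for eigenvalues give
\begin{equation}\label{eqn:det}
D_{t+1}=D_t\left(1+\|x_t\|_{V_t^{-1}}^2\right),\qquad D_t\le\left(1+\frac{t-1}{\lambda d}\right)^d.
\end{equation}
We have $\|x_t\|_{V_t^{-1}}^2\le1$, and $s\le2\log(1+s)$ on $[0,1]$.
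The sum is thus at most $2\log D_{T+1}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:conf}]
Let $m_t=\rho^{-1}\sum_{k<t}x_k\epsilon_k$.
For each $u\in\Rb^d$, Assumption~\ref{ass:noise} makes $\exp\big(u^\top m_t-\frac12\sum_{k<t}(u^\top x_k)^2\big)$ a supermartingale for $(\Fc_t)$ with initial value $1$.
The same is true of its average over $u\sim\mathcal N(0,\lambda^{-1}I)$, which equals $D_t^{-1/2}\exp\big(\frac12\|m_t\|_{V_t^{-1}}^2\big)$.
By the inequality of \citet{ville}, a nonnegative supermartingale with initial value $1$ ever reaches $1/p$ with probability at most $p$.
Also, $\hat\theta_t-\theta=V_t^{-1}(\rho m_t-\lambda\theta)$ and $\|\lambda\theta\|_{V_t^{-1}}\le\sqrt\lambda S$.
By Cauchy--Schwarz, with probability at least $1-p$,
\begin{equation}\label{eqn:single}
|(\hat\theta_t-\theta)^\top x|\le\left(\rho\sqrt{\log D_t+2\log(1/p)}+\sqrt\lambda S\right)\|x\|_{V_t^{-1}}\quad\text{for all $x$ and $t$.}
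\end{equation}
For $p=\delta/2$, the factor in parentheses is at most $\beta_t$ by \eqref{eqn:det}.
The same argument applies to $a$, and a union bound finishes the proof.
\end{proof}

When $d=1$, taking $p=\sqrt{\delta/2}$ in \eqref{eqn:single} gives the last claim of Remark~\ref{rem:d1}.

\subsection{The original radius in dimension one}
\label{apx:d1}

We show that ROFUL can be unsafe with probability greater than $\delta$ if $\max(d,2)$ is replaced by $d=1$ in \eqref{eqn:beta}.
Take $\Xc=[0,1]$, $T=3$, $b=\nu=0.9$ and $\theta=a=S_\theta=S_a=\lambda=\rho=1$.
Let $\epsilon_t=0$ and let the $\eta_t$ be independent standard Gaussians.
All three assumptions hold, and the radius is $\beta_t=1+\sqrt{\log(2t/\delta)}$.

Let $F$ be the event that $\eta_1,\eta_2\le-0.9\beta_3$.
Suppose that $F$ occurs and that $x_1$ and $x_2$ are safe.
Then $z_1,z_2\le0$, so $\hat a_t\le0\le\hat\theta_t$ for $t\le3$.
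It follows that $\xtil_t=1$ and $x_t\ge0.9$ in these rounds.
Thus $x_1=x_2=0.9$ and $V_3=2.62<1.62^2$, which gives
\[
P_3(1)\le\frac{1.62-1.62\beta_3+\sqrt{2.62}\,\beta_3}{2.62}<\frac{1.62}{2.62}<b.
\]
Hence $x_3=1$, which is unsafe.
So some action is unsafe whenever $F$ occurs.
As $\delta\to0$, the Gaussian tail gives $\log\Pb(F)\sim-0.81\beta_3^2\sim0.81\log\delta$.
Therefore $\Pb(F)>\delta$ for all sufficiently small $\delta$.

\end{document}
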